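# THE LIMITS OF AUTOMATIC TUNING IN KERNEL OPTIMAL MATCHING

Claude

*Autonomous unpublished manuscript*

Kernel optimal matching (KOM) is $\sqrt n$-consistent under a correct outcome model and, with a universal kernel, consistent under an incorrect one. These guarantees were proved for hyperparameters that do not depend on outcomes, while the version recommended for practice, KOM++, fits them by marginal likelihood. We show that neither guarantee extends to KOM++. For a correctly specified Matérn kernel of Sobolev order $s$ in dimension $d$, and a density ratio of smoothness $b\le d/2$, the worst-case rate of KOM++ is exactly $n^{-(s+b)/(2s+d)}$. For $b<d/2$ the coverage of its robust confidence interval can approach zero despite strict overlap. With a fitted length-scale, Gaussian and Matérn KOM++ can be inconsistent in a randomized experiment with a continuous regression function and homoskedastic normal noise, placing over 90% of the weight on one control. Data mining causes neither failure. For every generalized optimal matching method with a convex weight set, we give a sharp finite-sample bound on what can be gained by tuning the balance-variance exchange after seeing outcomes. It follows that, for a fixed kernel, both guarantees hold for any outcome-dependent exchange rate kept away from zero and infinity.

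**1. Introduction.** A matching method must decide how much variance to accept in return for covariate balance. In the generalized optimal matching (GOM) framework of Kallus [1], this decision is a single exchange rate $\lambda$. The strongest guarantees in that framework are for kernel optimal matching (KOM). If $\lambda$ stays in a compact subset of $(0,\infty)$, KOM is $\sqrt n$-consistent when the regression function lies in the kernel's Hilbert space, and it is consistent without that assumption when the kernel is universal [1, Thm. 13]. Later work gave related rate results [2], semiparametric efficiency for unconstrained weights [3], and finite-sample optimal inference given a bound on the norm of the regression function [4].

The procedure recommended in [1, Sec. 4.8], called KOM++, chooses $\lambda$ and the kernel's length-scales by maximizing a Gaussian-process marginal likelihood. This approach has been carried into applications [5]. The recommendation appeals to the two guarantees above. It is supported by simulations and by an informal argument that fitting one parameter leaves little room for data mining [1, Sec. 4.1]. No theorem in [1] covers it.

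In this paper we determine how far the guarantees extend to tuned weights. We first prove the informal argument correct for convex weight sets. For any notion of balance and any design, the standardized noise along the path of solutions is dominated by that of a Brownian motion, and this bound is sharp. For a fixed kernel, the guarantees therefore survive any use of the outcomes that keeps $\lambda$ in a compact range.

Marginal likelihood leaves that range in both directions. Under a correct Matérn model it sends $\lambda$ to infinity. We find the exact resulting rate and show that the threshold for $\sqrt n$-consistency is $d/2$ derivatives of the density ratio. Under an incorrect model it can send $\lambda$ to zero. We construct a randomized experiment in which the recommended procedure is inconsistent, although the unadjusted difference in means is $\sqrt n$-consistent.

Parts of this picture have precedents. The order of the likelihood-selected smoothing parameter is known for splines [6] and in the white noise model [7], and the fitted scale is known to shrink for noiseless observations of a function in the Hilbert space [8]. That smoothing suited to prediction can bias a functional is familiar in Bayesian semiparametrics and causal inference [9, 10, 11]. Tuning of balancing weights is discussed in [12], and the fragility of likelihood tuning is studied numerically in [13]. These works do not give the rate of a matching estimator. Our analysis handles together the simplex constraint, random covariates, an unknown noise variance, fitted anisotropy and a propensity score bounded away from 0 and 1. We know of no earlier inconsistency result for likelihood-tuned matching. Statement numbers in [1] refer to its arXiv version. All proofs are in the Appendix.

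**2. Tuning with Outcome Data.** In this section we set up the problem and bound the part of the error that is due to data mining.

2.1. *Setting.* We observe $n$ iid copies of covariates $X$, a treatment $T\in\{0,1\}$ with $0<\mathbb P(T=1)<1$, and an outcome $Y=Y(T)$. Let $\mathcal T_t=\{i:T_i=t\}$, let $n_t=|\mathcal T_t|$, and let $P_t$ be the law of $X$ given $T=t$. We assume the noise model that KOM++ itself postulates, and overlap.

ASSUMPTION 1. *$Y(0)=f_0(X)+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $(X,T)$ and $\sigma>0$.*

ASSUMPTION 2. *The density ratio $r=dP_1/dP_0$ exists and is bounded.*

The estimand is $\mathrm{SATT}=n_1^{-1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0))$. Control weights $W$ give the estimator $\hat\tau_W=n_1^{-1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i$. Its error is $\hat\tau_W-\mathrm{SATT}=B(W;f_0)+\Xi(W)$, where

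$$B(W;f)=\frac1{n_1}\sum_{i\in\mathcal T_1}f(X_i)-\sum_{i\in\mathcal T_0}W_if(X_i),\qquad \Xi(W)=\frac1{n_1}\sum_{i\in\mathcal T_1}\epsilon_i-\sum_{i\in\mathcal T_0}W_i\epsilon_i .$$

Given a seminorm on functions, let $\mathfrak B(W)=\sup_{\|f\|\le1}B(W;f)$, assumed finite on a weight set $\mathcal W$. The GOM weights are

$$W_\lambda\in\operatorname*{argmin}_{W\in\mathcal W}\ \mathfrak B^2(W)+\lambda\|W\|_2^2. \tag{2.1}$$

KOM uses the norm $\|\cdot\|_\theta$ of the reproducing kernel Hilbert space $\mathcal H_\theta$ of a kernel $\mathcal K_\theta$, $\theta\in\Theta$. Kernels are measurable and their spaces separable. Unless we say otherwise, $\mathcal W$ is the probability simplex. We write $\mathfrak B_\theta$ and $W_{\theta,\lambda}$ for the KOM imbalance and weights.

To define KOM++, let $K_\theta$ be the Gram matrix of the controls and let $\tilde Y$ be their outcomes minus the control mean $\overline Y$. Put

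$$R(\theta,\lambda)=\tilde Y^T(I+K_\theta/\lambda)^{-1}\tilde Y=\min_{g\in\mathcal H_\theta}\sum_{i\in\mathcal T_0}(\tilde Y_i-g(X_i))^2+\lambda\|g\|_\theta^2$$

and $D(\theta,\lambda)=\log\det(I+K_\theta/\lambda)$. The working model of [1, Secs. 4.1, 4.6] is $\tilde Y\sim\mathcal N(0,\gamma^2K_\theta+vI)$ with $\lambda=v/\gamma^2$. Up to a constant, twice its negative log likelihood, minimized over $v$, is

$$L(\theta,\lambda)=\min_{v>0}\{R/v+n_0\log v\}+D=n_0\log(R/n_0)+n_0+D. \tag{2.2}$$

DEFINITION 1. KOM++ uses the weights $\hat W=W_{\hat\theta,\hat\lambda}$, where $(\hat\theta,\hat\lambda)\in\Theta\times(0,\infty)$ is any measurable choice with $L(\hat\theta,\hat\lambda)\le\inf L+1$. Its variance estimates are $\hat\sigma^2=R(\hat\theta,\hat\lambda)/n_0$ and $\hat\gamma^2=\hat\sigma^2/\hat\lambda$.

The tolerance avoids questions of attainment, and exact minimizers are included. We write $Z_n\asymp_p a_n$ when $Z_n/a_n$ and $a_n/Z_n$ are both $O_p(1)$.

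2.2. *How Much Can One Parameter Mine?* Let $v_\lambda=\|W_\lambda\|_2^2+1/n_1$ and $Z_\lambda=\Xi(W_\lambda)/(\sigma\sqrt{v_\lambda})$. Each $Z_\lambda$ is standard normal given the design. An analyst who has seen the outcomes can at worst select the largest.

THEOREM 1. *Suppose Asn. 1 holds. Consider GOM with any seminorm and any nonempty closed convex $\mathcal W$. Let $J\subseteq(0,\infty)$ be an interval with $A=\sup_Jv_\lambda/\inf_Jv_\lambda<\infty$, and let $\mathbb B$ be a standard Brownian motion. Then, for every $t$,*

$$\mathbb P\Big(\sup_{\lambda\in J}Z_\lambda>t\ \Big|\ X_{1:n},T_{1:n}\Big)\le\mathbb P\Big(\sup_{1\le u\le A}\frac{\mathbb B(u)}{\sqrt u}>t\Big).$$

On the simplex $A\le n_0$, so tuning gains at most $(1+o_p(1))\sqrt{2\log\log n_0}$ standard errors [14]. Let $c_\alpha$ be the upper $\alpha/2$ quantile of the supremum on the right. If $\|f_0\|\le\gamma$, then the intervals

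$$\hat\tau_{W_\lambda}\pm\big(\gamma\mathfrak B(W_\lambda)+c_\alpha\sigma\sqrt{v_\lambda}\big),\qquad\lambda\in J, \tag{2.3}$$

cover SATT simultaneously with probability at least $1-\alpha$.

The same Brownian functional arises asymptotically in bandwidth snooping with a uniform kernel [15], and bounds in this spirit are known for ordered linear smoothers [16]. Thm. 1 holds in finite samples, along paths on which individual weights may rise and fall many times.

EXAMPLE 1. Thm. 1 is sharp. Use the linear kernel on $\mathbb R$. Put $n_1=n_0$ treated units at 0 and control $i$ at $a^i$. At $\lambda=a^{2k+1}$ the objective divided by $\lambda$ is $(\sum_iW_ia^{i-k-1/2})^2+\|W\|_2^2$. As $a\to\infty$, its minimizer tends to the uniform weights on the first $k$ controls. The corresponding values of $\Xi/\sigma$ have exactly the covariance of $\mathbb B$ at the times $1/k+1/n_0$. After rescaling by $n_0/2$, these times become dense in every interval $[1,A]$ as $n_0\to\infty$. The bound is thus attained in the limit.

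EXAMPLE 2. Convexity is needed. Let $\mathcal W$ consist of the uniform weights on subsets. Take one special control and disjoint groups of controls of sizes $1,\dots,m$. Let $V^{(k)}$ be uniform on group $k$ together with the special control, and let $E$ be the span of the $V^{(k)}$. A vector in $E$ is constant on each group, and its special entry is the sum of these constants. Hence $E\cap\mathcal W=\{V^{(1)},\dots,V^{(m)}\}$.

With a linear kernel and $n_1=n_0$ treated units at the origin, $\mathfrak B^2$ can be any positive semidefinite quadratic form. Take $(u^TW)^2+a'\operatorname{dist}(W,E)^2$, where $u^TV^{(k)}=a^k$. For $a$ large and $a'$ larger still, $\lambda=a^{2k+1}$ selects $V^{(k)}$. The groups have independent noise, so the largest $Z_\lambda$ along these values is $(1+o_p(1))\sqrt{2\log m}$, which is asymptotic to $\sqrt{\log n_0}$.

2.3. *Bounded Exchange Rates.* We now allow the kernel to be tuned as well.

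DEFINITION 2. A kernel family is *regular* if $\Theta$ is a compact subset of a Euclidean space, $\mathcal K_\theta(x,x)\le1$, and, for some $C$, the kernel $e^{C\|\theta-\theta'\|}\mathcal K_{\theta'}-\mathcal K_\theta$ is positive semidefinite for all $\theta,\theta'$.

The spaces $\mathcal H_\theta$ of a regular family are a single space $\mathcal H$ with uniformly equivalent norms. Any single normalized bounded kernel is a regular family. So is the Matérn family

$$\mathcal K_\theta(x,x')=\mathcal K^{\mathrm M}_\nu(\theta^{-1}x,\theta^{-1}x'),\qquad\theta\text{ in a compact set of invertible }d\times d\text{ matrices}. \tag{2.4}$$

Indeed, its spectral density is proportional to $|\det\theta|(2\nu+\|\theta^T\xi\|^2)^{-s}$ with $s=\nu+d/2$, and the logarithm of this is Lipschitz in $\theta$ uniformly in $\xi$.

THEOREM 2. *Suppose Asns. 1 and 2 hold and the family is regular. Let $W=W_{\hat\theta,\hat\lambda}$, where $(\hat\theta,\hat\lambda)$ is any function of the data, outcomes included, with $\hat\lambda\asymp_p1$.*

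*(a) If $f_0\in\mathcal H$, then $\hat\tau_W-\mathrm{SATT}=O_p(n^{-1/2})$.*

*(b) If $f_0\in L_2(P_X)$ and $\mathcal H$ is dense in $L_2(P_X)$, then $\hat\tau_W-\mathrm{SATT}=o_p(1)$.*

The next two sections show that KOM++ satisfies neither conclusion.

**3. Correct Specification.** In this section $P_0$ is uniform on $[0,1]^d$ and the family is (2.4), possibly a single kernel. Then $\mathcal H$ is the Sobolev space $H^s$ on the cube, where $s=\nu+d/2$ [17, Ch. 10].

3.1. *What Marginal Likelihood Selects.* The risk bound in [1, Cor. 4] calls for an exchange rate of about $\sigma^2/\|f_0\|^2$, a constant. The fitted rate diverges.

THEOREM 3. *Suppose Asn. 1 holds and $f_0\in H^s$ is not constant. Then KOM++ satisfies*

$$\hat\lambda\asymp_pn^{d/(2s+d)},\qquad\hat\gamma^2=O_p(n^{-d/(2s+d)}).$$

3.2. *The Exact Rate.* We next find the cost of a diverging exchange rate, however it is chosen.

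THEOREM 4. *Suppose Asns. 1 and 2 hold. Let $0\le b<s$, $\rho_n\to0$, $n\rho_n\to\infty$, and $\delta_n=\rho_n^{(s+b)/(2s)}$. Let $W=W_{\hat\theta,\hat\lambda}$ for a data-dependent choice with $\hat\lambda\asymp_pn\rho_n$.*

*(a) If $f_0\in H^s$ and $r\in H^b$, then $\hat\tau_W-\mathrm{SATT}=O_p(\delta_n+n^{-1/2})$.*

*(b) Suppose $\sqrt n\,\delta_n\to\infty$. For every positive sequence $a_n\to0$ there are a nonconstant $f_0\in H^s$ and a continuous $r\in H^b$ with $1/2\le r\le3/2$ such that, for every such choice of $(\hat\theta,\hat\lambda)$,*

$$\limsup_{n\to\infty}\ \mathbb P\big(|\hat\tau_W-\mathrm{SATT}|\ge a_n\delta_n\big)=1 .$$

The distribution in (b) does not vary with $n$. Taking $b=0$ shows that the upper limit on $\lambda_n$ in [1, Thm. 13] cannot be replaced by any diverging sequence. Taking $\rho_n=n^{-2s/(2s+d)}$ and applying Thm. 3 gives the rate of KOM++.

COROLLARY 5. *Under Asns. 1 and 2, let $0\le b\le d/2$ and $\beta=(s+b)/(2s+d)$. For nonconstant $f_0\in H^s$ and $r\in H^b$, the error of KOM++ is $O_p(n^{-\beta})$. If $b<d/2$, then for every $a_n\to0$ there is such a distribution, with propensity score in $[1/3,3/5]$, under which the error is not $O_p(a_nn^{-\beta})$.*

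At $b=0$, KOM++ estimates a single average at the minimax rate for estimating the whole regression function. For $\nu=3/2$ the exponent is $2/5$ when $d=1$ and $14/53$ when $d=25$. Under the same distributions, KOM with $\lambda=1$ has exponent $1/2$.

3.3. *Interval Estimates.* In [1, eq. (4.2)], $\hat\gamma$ serves as an estimate of the norm of $f_0$. The confidence interval is widened by $\hat\gamma\,\mathfrak B_{\hat\theta}(\hat W)$ to allow for bias.

COROLLARY 6. *Let $\hat s=O_p(n^{-1/2})$ be any allowance for sampling error, such as a multiple of $\hat\sigma(\|\hat W\|_2^2+1/n_1)^{1/2}$. For every $b<d/2$ there is a distribution as in Cor. 5 with*

$$\liminf_{n\to\infty}\ \mathbb P\big(|\hat\tau_{\hat W}-\mathrm{SATT}|\le\hat\gamma\,\mathfrak B_{\hat\theta}(\hat W)+\hat s\big)=0 .$$

Thm. 3 involves only the controls, and $\mathfrak B_\theta\le2$ always. So the bias allowance also tends to zero when the treated covariates lie entirely outside the cube. The interval meant for partial identification then shrinks to a point.

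**4. Misspecification.** We now consider the configuration recommended in [1], with an unrestricted length-scale. Let $d=1$ and $\mathcal K_\theta(x,x')=\varphi((x-x')/\theta)$ for $\theta\in(0,\infty)$. Here $\varphi$ is the Gaussian kernel or a Matérn kernel with $\nu\ge3/2$.

THEOREM 7. *Let $T$ be a fair coin flip independent of $X$. Let Asn. 1 hold with $\sigma=1$ and the continuous function $f_0(x)=1/\log(e/x)$, $f_0(0)=0$. There is a distribution of $X$ on $[0,1]$ under which KOM++ satisfies*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\max_i\hat W_i>0.9\ \text{ and }\ |\hat\tau_{\hat W}-\mathrm{SATT}|>1\Big)>0 .$$

*In particular, KOM++ is inconsistent.*

For any fixed $\theta$ and $\lambda$, KOM is consistent under this distribution by Thm. 2.

In the construction, most units have $X=0$ and some have $X=\eta$ for a very small $\eta$. The likelihood can explain the rise of $f_0$ between them by a short length-scale or by a large prior variance. A separate cluster of points on which $f_0$ is nearly flat rules out the short length-scale. The fitted prior therefore predicts an enormous outcome for a single unmatched treated unit at $n^2\eta$. To move toward that unit, the weights abandon every control at 0 and $\eta$ and settle on a single control at $2\eta$.

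**5. Conclusion.** For convex weight sets, choosing $\lambda$ from the outcomes costs almost nothing in noise. The guarantees of KOM depend instead on the size of $\lambda$, which marginal likelihood does not control. With a fixed kernel, or Matérn scalings in a compact set, truncating $\hat\lambda$ to a fixed compact subset of $(0,\infty)$ gives both guarantees (Thm. 2). With a fixed kernel, known $\sigma$ and an a priori bound on $\|f_0\|$, eq. (2.3) gives valid intervals after any tuning of $\lambda$.

Our negative results concern worst-case distributions and hold along subsequences of sample sizes. The distribution in Thm. 7 has atoms at widely separated scales. We have not determined the well-specified rate for the Gaussian kernel or for unrestricted length-scales.

## APPENDIX: PROOFS

Positive constants $c,C$ may change from line to line. For KOM, define

$$m(W)=\frac1{n_1}\sum_{i\in\mathcal T_1}\mathcal K_\theta(X_i,\cdot)-\sum_{i\in\mathcal T_0}W_i\mathcal K_\theta(X_i,\cdot).$$

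Then $B(W;f)=\langle f,m(W)\rangle_\theta$ and $\mathfrak B_\theta(W)=\|m(W)\|_\theta$.

PROOF OF THM. 1. We use the classical monotonicity of proximal maps [18]. Since $\mathfrak B^2$ and $\mathcal W$ are convex, optimality in (2.1) gives

$$\mathfrak B^2(W)-\mathfrak B^2(W_\lambda)+2\lambda\langle W_\lambda,W-W_\lambda\rangle\ge0\qquad\forall W\in\mathcal W.$$

For $\lambda<\mu$, take $W=W_\mu$ and add the inequality with $\lambda$ and $\mu$ exchanged. Rearranging,

$$\lambda\|W_\lambda-W_\mu\|_2^2\le(\mu-\lambda)\langle W_\mu,W_\lambda-W_\mu\rangle .$$

Hence the path is continuous, and

$$\langle W_\lambda,W_\mu\rangle\ge\|W_\mu\|_2^2,\qquad\|W_\lambda-W_\mu\|_2^2\le\|W_\lambda\|_2^2-\|W_\mu\|_2^2. \tag{A.1}$$

Thus $v_\mu\le v_\lambda$ and $\operatorname{Cov}(Z_\lambda,Z_\mu)\ge\sqrt{v_\mu/v_\lambda}$. The right side is the covariance of $\mathbb B(v_\lambda)/\sqrt{v_\lambda}$ and $\mathbb B(v_\mu)/\sqrt{v_\mu}$. Slepian's inequality [19] states that, of two centered Gaussian vectors with equal variances, the one with larger covariances has the stochastically smaller maximum. Apply it on finite subsets of $J$, then use continuity and Brownian scaling. $\square$

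For the next proofs, write $\mathcal K_\theta h=\int\mathcal K_\theta(x,\cdot)h(x)\,dP_0(x)$. For a bounded probability density $q$ with respect to $P_0$, let $W^q_i=q(X_i)/Z_q$, where $Z_q=\sum_{i\in\mathcal T_0}q(X_i)$. For a regular family, the variance formula for iid averages in a Hilbert space and the equivalence of the kernels give

$$Z_q/n_0=1+O_p(n^{-1/2}),\qquad\sup_\theta\|m(W^q)-\mathcal K_\theta(r-q)\|_\theta=O_p(n^{-1/2}). \tag{A.2}$$

This remains true when $q$ varies with $n$ and is uniformly bounded.

LEMMA 8. *Suppose Asns. 1 and 2 hold, the family is regular, and $\underline\lambda>0$. There is $V=O_p(1/n)$ such that*

$$\mathfrak B_\theta^2(W_{\theta,\lambda})+\lambda\|W_{\theta,\lambda}\|_2^2\le\lambda V\qquad\forall\theta\in\Theta,\ \lambda\ge\underline\lambda .$$

*Moreover, $\sup_{\theta,\lambda\ge\underline\lambda}|\Xi(W_{\theta,\lambda})|=O_p(n^{-1/2})$.*

PROOF. The first claim holds with $V=\sup_\theta\mathfrak B_\theta^2(W^r)/\underline\lambda+\|W^r\|_2^2$, by optimality and (A.2).

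If $\|\theta-\theta'\|\le u^2\le1$, the objectives at $\theta$ and $\theta'$ differ by a factor of at most $e^{Cu^2}$. Strong convexity then gives

$$\lambda\|W_{\theta,\lambda}-W_{\theta',\lambda}\|_2^2\le(e^{2Cu^2}-1)\lambda V.$$

For fixed $\theta$, split the range $[0,V]$ of $\|W_{\theta,\lambda}\|_2^2$ into intervals of length $u^2V$. By (A.1), this covers the path with $O(u^{-2})$ balls of radius $u\sqrt V$. If $\Theta\subset\mathbb R^p$, all the weights are therefore covered by $O(u^{-2p-2})$ balls of radius $Cu\sqrt V$. Dudley's entropy bound [19], applied given the design, bounds the expected supremum of $|\sum_iW_i\epsilon_i|$ by $C\sigma\sqrt V$. The treated average of the $\epsilon_i$ is $O_p(n^{-1/2})$. $\square$

PROOF OF THM. 2. By Lemma 8, each of $\mathfrak B_{\hat\theta}(W)$, $\|W\|_2$ and $\Xi(W)$ is $O_p(n^{-1/2})$. For any $g\in\mathcal H$,

$$|B(W;f_0)|\le\|g\|_{\hat\theta}\,\mathfrak B_{\hat\theta}(W)+(\|W\|_2^2+1/n_1)^{1/2}\Big(\sum_{i=1}^n(f_0-g)^2(X_i)\Big)^{1/2}.$$

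Take $g=f_0$ for (a). For (b), take $g$ arbitrarily close to $f_0$ in $L_2(P_X)$. $\square$

The next lemma controls the likelihood of pure noise for all $\lambda$ at once. Its last step adapts a standard midpoint device from nonparametric likelihood theory [21].

LEMMA 9. *Let $\xi_1,\dots,\xi_N$ be iid standard normal, with $N\ge2$. For each $p>0$ there is $C_p$ such that, with probability at least $1-N^{-p}$, every sequence $0<t_1\le\dots\le t_N$ satisfies*

$$\sum_i(t_i\xi_i^2-\log t_i)\ge\sum_i\xi_i^2+\sum_i\log\frac{(1+t_i)^2}{4t_i}-C_p\log^2N .$$

PROOF. Put $H(t)=\sum_i\{(t_i-1)\xi_i^2-\log t_i\}$ and $\psi(y)=y-1-\log y$. Let $y_1,\dots,y_N$ be the slopes of the least concave majorant of $j\mapsto\sum_{i\le j}\xi_i^2$. Summation by parts gives $\sum t_i\xi_i^2\ge\sum t_iy_i$, and $\sum y_i=\sum\xi_i^2$. Since $ty-\log t\ge1+\log y$, we get $H(t)\ge-\sum_i\psi(y_i)$.

On each linear piece $I$ of the majorant, $y_i$ equals the average $y_I$ of the $\xi_i^2$ over $I$. For a fixed interval $I$, the chi-square Chernoff bound gives $\mathbb P(|I|\psi(y_I)>x)\le2e^{-x/2}$, and there are at most $N^2$ intervals. By Sparre Andersen's theorem [20], the number $F$ of linear pieces has the law of the number of cycles of a uniform random permutation of $N$ items. Thus $\mathbb E2^F=N+1$. With probability at least $1-N^{-p}$, there are $O(\log N)$ pieces and each contributes $O(\log N)$. On this event, $H\ge-\frac12C_p\log^2N$ on all positive nondecreasing sequences. The result follows from the identity

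$$H(t)=2H\Big(\frac{1+t}2\Big)+\sum_i\log\frac{(1+t_i)^2}{4t_i}.\qquad\square$$

PROOF OF THM. 3. Rescale so that $\sigma=1$ and condition on $T_{1:n}$. Put $N=n_0$ and $\Lambda=N^{d/(2s+d)}$. Then $(N/\Lambda)^{d/(2s)}=\Lambda$ and $\Lambda^2=o(N)$. Let $\epsilon$ be the vector of control noises. Let $g=f_0-\overline Y$, identified with its vector of control values, so that $\tilde Y=g+\epsilon$. Since $H^s$ contains the constants, $\sup_\theta\|g\|_\theta=O_p(1)$.

Let $S=K_\theta(K_\theta+\lambda I)^{-1}$. Then

$$R=R_\epsilon+2G+g^T(I-S)g,\qquad R_\epsilon=\epsilon^T(I-S)\epsilon,\qquad G=g^T(I-S)\epsilon .$$

The vector $g$ equals $K_\theta^{1/2}u$ for some $u$ with $\|u\|_2\le\|g\|_\theta$, and $K_\theta(I-S)=\lambda S$. Therefore

$$G^2\le\|g\|_\theta^2\ \lambda\,\epsilon^TS(I-S)\epsilon. \tag{A.3}$$

Fix $\theta_0\in\Theta$. The eigenvalues of $\mathcal K_{\theta_0}$ on $L_2(P_0)$ satisfy $\mu_j\asymp j^{-2s/d}$ [22, Sec. 3.3]. By concavity of $\log\det$,

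$$\mathbb ED(\theta_0,\lambda)\le\sum_j\log(1+N\mu_j/\lambda)\le C(N/\lambda)^{d/(2s)} .$$

Also $\operatorname{tr}S\le D$ and $K_\theta\preceq CK_{\theta_0}$, and both $S$ and $D$ are monotone in the Gram matrix. So for any deterministic sequence of values $\lambda$,

$$\sup_\theta\{D+\epsilon^TS\epsilon\}=O_p\big((N/\lambda)^{d/(2s)}\big). \tag{A.4}$$

Taking $v=1$ in (2.2), and $g$ in the variational formula for $R$, gives

$$\inf L\le L(\theta_0,\Lambda)\le\|\epsilon\|_2^2+O_p(\Lambda). \tag{A.5}$$

Below, $M$ is a large fixed number, all bounds are uniform in $\theta$, and the $O_p(\Lambda)$ terms do not depend on $M$.

*Large $\lambda$.* The function $R$ increases in $\lambda$, and $I-S\succeq\frac\lambda{\lambda+N}I$. Moreover $\|g\|_2^2/N$ is at least the sample variance of $f_0$, which has a positive limit. Evaluating at $M\Lambda$ and using (A.3) and (A.4), we get for all $\lambda\ge M\Lambda$

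$$R\ge\|\epsilon\|_2^2+cM\Lambda-\sqrt M\,O_p(\Lambda).$$

The right side is $N+O_p(\sqrt N)$, and $N\log(x/N)+N=x-O_p(1)$ for such $x$. Hence

$$L\ge\|\epsilon\|_2^2+cM\Lambda-\sqrt M\,O_p(\Lambda).$$

Comparing with (A.5) gives $\hat\lambda=O_p(\Lambda)$.

*Small $\lambda$: removing the signal.* Let $\lambda_1=\Lambda^2/N$. By (A.4), $R_\epsilon(\lambda_1)=\|\epsilon\|_2^2-O_p(\Lambda^2)$, which exceeds $N/2$ with probability tending to one.

For $\lambda_1\le\lambda\le\Lambda$, both $R_\epsilon$ and $\lambda\epsilon^TS\epsilon$ increase in $\lambda$. So (A.3) and (A.4) give $|G|/R_\epsilon=O_p(\Lambda/N)$. For $\lambda<\lambda_1$, we use that $\lambda/R_\epsilon$ increases in $\lambda$:

$$G^2/R_\epsilon^2\le\|g\|_\theta^2\,\lambda/R_\epsilon\le\|g\|_\theta^2\,\lambda_1/R_\epsilon(\lambda_1)=O_p(\Lambda^2/N^2).$$

Let $L_\epsilon$ be (2.2) with $R_\epsilon$ in place of $R$. We have shown that $L\ge L_\epsilon-O_p(\Lambda)$ uniformly over $\lambda\le\Lambda$.

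*Small $\lambda$: the spectrum.* Let $\kappa_1\ge\dots\ge\kappa_N$ be the eigenvalues of $K_\theta$, and let $k=\lceil M\Lambda\rceil$. Let $e(x)\in\mathbb R^{2k}$ collect the first $2k$ orthonormal eigenfunctions of $\mathcal K_{\theta_0}$. Since $\|e(x)\|_2^2\le1/\mu_{2k}$,

$$\mathbb E\Big\|\frac1N\sum_ie(X_i)e(X_i)^T-I\Big\|_F^2\le\frac{2k}{N\mu_{2k}}=O(1).$$

With probability tending to one, at least $k$ eigenvalues of this average therefore exceed $1/2$. By Mercer's expansion and $K_\theta\succeq cK_{\theta_0}$, we get $\kappa_k\ge cN\mu_{2k}\ge c_M\Lambda$ for some $c_M\in(0,1)$. On the other hand, $\operatorname{tr}K_\theta=N$ gives $\kappa_l\le2$ for $l=\lceil N/2\rceil$.

*Small $\lambda$: conclusion.* Let $\xi_i$ be the coordinates of $\epsilon$ in an eigenbasis of $K_\theta$. Then

$$L_\epsilon=\min_{v>0}\sum_i(t_i\xi_i^2-\log t_i),\qquad t_i=\frac\lambda{v(\lambda+\kappa_i)}.$$

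For $\lambda\le c_M\Lambda$ and $N$ large, $t_k/t_l=(\lambda+\kappa_l)/(\lambda+\kappa_k)\le3/4$. So either $t_i\le\sqrt{3/4}$ for all $i\le k$, or $t_i\ge\sqrt{4/3}$ for all $i\ge l$. Lemma 9 then gives

$$L_\epsilon\ge\|\epsilon\|_2^2+c_0k-C\log^2N,$$

where $c_0>0$ is absolute. Apply this on a $1/N$-net of $\Theta$, which has polynomial size. Regularity gives $|L_\epsilon(\theta,\lambda)-L_\epsilon(\theta',\lambda)|\le CN\|\theta-\theta'\|$, so the bound extends to all $\theta$.

Thus $L\ge\|\epsilon\|_2^2+c_0M\Lambda-O_p(\Lambda)$ for all $\lambda\le c_M\Lambda$. Comparing with (A.5) gives $\Lambda/\hat\lambda=O_p(1)$. Finally, $\hat\sigma^2\le\|\tilde Y\|_2^2/N=O_p(1)$, which gives the bound on $\hat\gamma^2$. $\square$

Both parts of Thm. 4 follow from one comparison inequality.

LEMMA 10. *For any $W^\circ$ in the simplex and any $g\in\mathcal H_\theta$,*

$$\|m(W_{\theta,\lambda})-m(W^\circ)\|_\theta^2\le\|g\|_\theta^2+\frac1{2\lambda}\sum_{i\in\mathcal T_0}\big(\lambda W_i^\circ-m(W^\circ)(X_i)-g(X_i)\big)^2 .$$

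PROOF. Let $w=W^\circ-W_{\theta,\lambda}$ and $\Delta=m(W_{\theta,\lambda})-m(W^\circ)=\sum_iw_i\mathcal K_\theta(X_i,\cdot)$. Let $y_i$ denote the term being squared in the sum. The derivative of the objective at $W_{\theta,\lambda}$ in direction $w$ is nonnegative. This says

$$\|\Delta\|_\theta^2+\lambda\|w\|_2^2\le\sum_iw_i\big(\lambda W_i^\circ-m(W^\circ)(X_i)\big)\le\|g\|_\theta\|\Delta\|_\theta+\|y\|_2\|w\|_2 .$$

The right side is at most $\frac12(\|g\|_\theta^2+\|\Delta\|_\theta^2)+\lambda\|w\|_2^2+\|y\|_2^2/(4\lambda)$. $\square$

PROOF OF THM. 4. By Lemma 8, $\Xi(W)=O_p(n^{-1/2})$, so it remains to study $B(W;f_0)$.

(a) Extend $r$ to an element of $H^b(\mathbb R^d)$ and truncate its Fourier transform at radius $\rho_n^{-1/(2s)}$. This gives $u\in H^s$ with

$$\rho_n\|u\|_{H^s}^2+\|r-u\|_{L_2}^2\le C\rho_n^{b/s}.$$

Apply Lemma 10 with $W^\circ=W^r$ and $g=\hat\lambda u/Z_r-m(W^r)$. Together with (A.2), it gives

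$$\mathfrak B_{\hat\theta}^2(W)=O_p\big(n^{-1}+\rho_n^2\|u\|_{H^s}^2+\rho_n\|r-u\|_{L_2}^2\big)=O_p(n^{-1}+\delta_n^2).$$

(b) Let $\chi$ be a nonzero smooth function with $0\le\chi\le1$, supported in the interior of the cube and symmetric about $x_1=1/2$. For integers $\omega\ge1$, put $h_\omega(x)=\chi(x)\sin(2\pi\omega x_1)$. Then $\int h_\omega=0$ and $\int h_\omega^2\to\frac12\int\chi^2$. The Fourier transform of $h_\omega$ consists of two translates of a rapidly decreasing function. Hence, for $t\in\{b,s\}$ and uniformly in $\theta$,

$$\|h_\omega\|_{H^t}\le C\omega^t,\qquad\|\mathcal K_\theta h_\omega\|_\theta^2\le\|\mathcal K_\theta h_\omega\|_\infty\le C\omega^{-2s}. \tag{A.6}$$

We choose sample sizes $N_1<N_2<\cdots$ recursively. Given $N_j$, put

$$\omega_j=\big\lceil(4^j/\sqrt{\rho_{N_j}})^{1/s}\big\rceil,\qquad\eta_j=2^{-j-1}\omega_j^{-b},\qquad t_j=2^{-j}\eta_j\omega_j^{-s},$$

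$$f^{(j)}=\sum_{l\le j}2^{-l}\omega_l^{-s}h_{\omega_l},\qquad r^{(j)}=1+\sum_{l\le j}\eta_lh_{\omega_l}.$$

Note that $t_j\asymp4^{-j(2+b/s)}\delta_{N_j}$. Set $t_0=\omega_0=1$. Take $N_j$ so large that $\omega_j>\omega_{j-1}$ and

$$a_{N_j}\delta_{N_j}+N_j^{-1/2}+\rho_{N_j}\|r^{(j-1)}\|_{H^s}\le\frac{t_j}j,\qquad\Big|\int f^{(j-1)}h_{\omega_j}\Big|\le\frac{2^{-j}\omega_j^{-s}}j,\qquad\omega_j^{-s}\le\frac{t_{j-1}}j. \tag{A.7}$$

The first condition can be met because $a_n\to0$, $\sqrt n\delta_n\to\infty$ and $\rho_n=o(\delta_n)$. The second can be met because $f^{(j-1)}\chi$ is smooth and compactly supported.

Let $f_0$ and $r$ be the limits of $f^{(j)}$ and $r^{(j)}$. By (A.6), $f_0\in H^s$ and $r\in H^b$, and $r$ is a continuous density with values in $[1/2,3/2]$. By (A.7),

$$\eta_j\int f_0h_{\omega_j}=t_j\Big(\tfrac12\int\chi^2+o(1)\Big). \tag{A.8}$$

In particular, $f_0$ is not constant.

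Now let $n=N_j$ and $j\to\infty$, and write $q=r^{(j-1)}$. By (A.2), (A.6) and (A.7),

$$m(W^q)=\eta_j\mathcal K_{\hat\theta}h_{\omega_j}+\zeta,\qquad\|\zeta\|_{\hat\theta}=O_p(N_j^{-1/2}+\omega_{j+1}^{-s})=o_p(t_j).$$

Apply Lemma 10 with $W^\circ=W^q$ and $g=\hat\lambda q/Z_q-\zeta$. By (A.7), $\|g\|_{\hat\theta}=o_p(t_j)$. The remaining term in the lemma is at most

$$\frac{n_0}{2\hat\lambda}\eta_j^2\|\mathcal K_{\hat\theta}h_{\omega_j}\|_\infty^2=O_p(\eta_j^2\omega_j^{-4s}/\rho_{N_j})=O_p(4^{-j}t_j^2).$$

Therefore $m(W)$ is within $o_p(t_j)$ of $\eta_j\mathcal K_{\hat\theta}h_{\omega_j}$ in norm, and

$$B(W;f_0)=\eta_j\int f_0h_{\omega_j}+o_p(t_j).$$

Eqs. (A.7) and (A.8) complete the proof. $\square$

PROOF OF COR. 5. Apply Thms. 3 and 4 with $\rho_n=n^{-2s/(2s+d)}$, so that $\delta_n=n^{-\beta}$. For the lower bound, take $\mathbb P(T=1)=1/2$. The propensity score is then $r/(1+r)\in[1/3,3/5]$. $\square$

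PROOF OF COR. 6. By Thm. 3 and Lemma 8,

$$\hat\gamma^2\mathfrak B_{\hat\theta}^2(\hat W)=\hat\sigma^2\mathfrak B_{\hat\theta}^2(\hat W)/\hat\lambda=O_p(1/n).$$

The interval thus has length $O_p(n^{-1/2})$. Apply Thm. 4(b) with $\delta_n=n^{-\beta}$ and $a_n=1/\log(n+1)$. $\square$

PROOF OF THM. 7. We use the following properties of $\varphi$. It is even and strictly positive definite, with $\varphi(0)=1$. Its second derivative is Lipschitz and $\varphi''(0)<0$. It satisfies $-\varphi'(u)\ge cu$ on $[0,1]$ and $|\varphi(u)|+|\varphi'(u)|\le Ce^{-c|u|}$ on $\mathbb R$.

*Step 1: one stage of the construction.* Let $Q$ be a distribution on $[0,1)$ supported on $J$ points, and let $\alpha>0$ satisfy $(1-\alpha)Q(\{0\})>0.9$. Fix $a\in(0,1)$ outside the support of $Q$. Put

$$\Gamma=18(J+5),\qquad M=\Gamma+1,\qquad\eta=n^{-\Gamma},\qquad z=n^2\eta .$$

Define $Q_n$ as $(1-\alpha-2/n)Q$, plus mass $\alpha/(M+1)$ at each of $\eta,a+z,\dots,a+Mz$, plus mass $1/n$ at each of $2\eta$ and $z$. We call $a+z,\dots,a+Mz$ the cluster.

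Draw $n$ units with $X\sim Q_n$. Let $E$ be the event that exactly one unit is at $2\eta$ and it is a control, and exactly one unit is at $z$ and it is treated. Then $\mathbb P(E)\to e^{-2}/4$. In Steps 2–5 we condition on $E$ and let $n\to\infty$. All inequalities hold with probability tending to one, and constants may depend on $Q,\alpha,a$.

The controls occupy $J+M+2$ points $x$, with counts $N_x$. We have $N_{2\eta}=1$, and every other count is at least $cn$. Let $y_x$ be the average of $\tilde Y$ at $x$. Then $R=R_0+R_1$, where $R_0$ is the within-point sum of squares and

$$R_1(\theta,\lambda)=\min_g\ \sum_xN_x(y_x-g(x))^2+\lambda\|g\|_\theta^2 .$$

The term $R_0$ does not depend on $(\theta,\lambda)$, and $R_0/n_0\to1$. So up to an additive term free of $(\theta,\lambda)$, $L$ equals

$$n_0\log(1+R_1/R_0)+\log\det(I+\Sigma),\qquad\Sigma_{xx'}=\sqrt{N_xN_{x'}}\,\mathcal K_\theta(x,x')/\lambda. \tag{A.9}$$

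*Step 2: a competitor.* Take $\theta_0=n^8\eta$ and $\lambda_0=n^{-16}$. On the cluster,

$$\mathcal K_{\theta_0}(x,x')=1+\frac{\varphi''(0)(x-x')^2}{2\theta_0^2}+O(n^{-18}).$$

So the cluster block of $\Sigma$ is within $O(1/n)$ of a matrix of rank at most 3. By interlacing, $\Sigma$ has at most $J+5$ eigenvalues above 1. Each is at most $\operatorname{tr}\Sigma\le n^{17}$. Hence $\log\det(I+\Sigma)\le17(J+5)\log n+O(1)$.

To bound $R_1$, use

$$g(x)=\sum_{p\in\operatorname{supp}Q\cup\{a\}}(f_0(p)-\overline Y)\,\varphi\Big(\frac{x-p}{\theta_0}\Big)+f_0(\eta)\,\frac{\theta_0}\eta\,\frac{\varphi'(x/\theta_0)}{\varphi''(0)} .$$

The function $\varphi'(\cdot/\theta_0)$ has squared norm $|\varphi''(0)|$, so $\lambda_0\|g\|_{\theta_0}^2=O_p(1)$. The difference $g-(f_0-\overline Y)$ is $O_p(1)$ at $2\eta$ and $O_p(n^{-8})$ at every other control point. The noise averages contribute a chi-square variable with $J+M+2$ degrees of freedom. Hence $R_1(\theta_0,\lambda_0)=O_p(1)$.

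Both terms in (A.9) are nonnegative. So at $(\hat\theta,\hat\lambda)$,

$$\log\det(I+\Sigma)\le\Gamma\log n,\qquad R_1\le2\Gamma\log n. \tag{A.10}$$

*Step 3: the fitted exchange rate.* Let $\hat g$ attain $R_1(\hat\theta,\hat\lambda)$. By (A.10),

$$\hat g(\eta)-\hat g(0)=f_0(\eta)+O_p\big(\sqrt{\log n/n}\big)\ge c/\log n .$$

On the other hand,

$$(\hat g(\eta)-\hat g(0))^2\le2\big(1-\varphi(\eta/\hat\theta)\big)\|\hat g\|_{\hat\theta}^2\le C\min\{1,\eta^2/\hat\theta^2\}\,R_1/\hat\lambda .$$

Therefore

$$\hat\lambda\le C(\log n)^3\min\{1,\eta^2/\hat\theta^2\}. \tag{A.11}$$

*Step 4: the fitted length-scale.* The matrices $(\varphi(t(i-j)))_{i,j\le M}$ are positive definite, are continuous in $t$, and tend to $I$ as $t\to\infty$. Their eigenvalues are thus bounded away from zero over $t\ge1$. If $\hat\theta\le z$, the cluster block and (A.11) give

$$\log\det(I+\Sigma)\ge M\log(cn/\log^3n).$$

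This contradicts (A.10) because $M>\Gamma$. If $\hat\theta\ge1/n$, a single diagonal entry of $\Sigma$ and (A.11) give

$$\log\det(I+\Sigma)\ge\log(1/\hat\lambda)\ge(2\Gamma-2)\log n-O(\log\log n).$$

This again contradicts (A.10). Hence $z<\hat\theta<1/n$.

*Step 5: the weights.* Let $\pi_y$ be the treated share at $y$ minus the total control weight at $y$. Then $\sum_y|\pi_y|\le2$ and $\pi_z\ge1/n$, and $m=m(\hat W)$ is given by

$$m(x)=\sum_y\pi_y\varphi\big((x-y)/\hat\theta\big).$$

Consider $m'(x)$ for $x\in[0,2\eta]$. The point $z$ contributes at least $cz/(n\hat\theta^2)=cn\eta/\hat\theta^2$. The points $0,\eta,2\eta$ contribute at most $C\eta/\hat\theta^2$ in absolute value. All other points are at distance at least $c$ and contribute at most $Ce^{-cn}/\hat\theta^2$ in absolute value. By (A.11), it follows that

$$m(2\eta)-m(x)\ge cn\eta^2/\hat\theta^2>\hat\lambda\qquad\text{for }x\in\{0,\eta\}.$$

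The optimality conditions on the simplex say that $\hat\lambda\hat W_i=(m(X_i)-c_*)_+$ for some $c_*\in\mathbb R$. If a control at 0 or $\eta$ had positive weight, the control at $2\eta$ would have weight greater than 1. So all controls at 0 and $\eta$ have weight zero.

Let $i_*$ be the control at $2\eta$. Treatment is randomized, so comparison with uniform weights gives $\|m\|_{\hat\theta}^2\le o_p(1)+\hat\lambda/n_0=o_p(1)$. Hence $m(0)=o_p(1)$. Since $\eta/\hat\theta\le n^{-2}$, we also have $m(0)=\pi_0+\pi_\eta-\hat W_{i_*}+o_p(1)$. Here $\pi_\eta\ge0$ and $\pi_0\to(1-\alpha)Q(\{0\})$. Thus $\hat W_{i_*}>0.9$.

The weights are constant among the controls at each point, and the noise averages at all control points other than $2\eta$ tend to zero. Since $0\le f_0\le1$,

$$|\hat\tau_{\hat W}-\mathrm{SATT}|\ge0.9|\epsilon_{i_*}|-1-o_p(1).$$

Given $E$, the variable $\epsilon_{i_*}$ is standard normal. So for all large $n$, the event in the theorem has probability at least

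$$p_*=\tfrac18e^{-2}\,\mathbb P(|\mathcal N(0,1)|>3)$$

under $Q_n$. This constant does not depend on $Q$ or $\alpha$.

*Step 6: a single distribution.* Start from $Q^{(0)}=\delta_0$ and $N_0=100$. Given $Q^{(j-1)}$, apply Step 1 with $\alpha_j=2^{-j-1}/N_{j-1}$. Choose $N_j$ large enough that the conclusion of Step 5 holds at $n=N_j$ and that $2/N_j\le\alpha_j$. Call the resulting distribution $Q^{(j)}$.

Each $Q^{(j)}$ is finitely supported, and its total variation distance from $Q^{(j-1)}$ is at most $2^{-j}/N_{j-1}$. The mass at 0 therefore stays at least $0.99$, so the recursion can continue. The $Q^{(j)}$ converge to a distribution $P$ whose distance from $Q^{(j)}$ is at most $2^{-j}/N_j$. At sample size $N_j$, the laws of the data under $P$ and $Q^{(j)}$ differ by at most $2^{-j}$ in total variation. Under $P$, the event in the theorem thus has probability at least $p_*-2^{-j}$ at $n=N_j$. $\square$
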